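# The MOSUM procedure with local variance estimation under arbitrary error distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The moving sum (MOSUM) procedure of Kirch and Muhsal divides a difference of two moving sums by a standard deviation estimated from the same window. We ask which error distribution is least favorable for the resulting test. We prove a limit theorem that holds uniformly over all distributions of i.i.d. errors, with no moment or symmetry assumption. The error distribution enters only through an explicit shift of the classical Gumbel law. It follows that the usual critical value is asymptotically valid for all distributions simultaneously as soon as the bandwidth satisfies $G/\log^2(n/G)\to\infty$. This order is sharp: if $\log^2(n/G)/G\to\kappa$, the worst-case size at nominal level $\alpha$ tends to $1-(1-\alpha)^{\exp(5\kappa/6)}$, and it is attained by coin tossing. A monotone transformation of the statistic is valid for every bandwidth. We also characterize when the level is exact, treat absolutely regular errors by batching, and show that random change points can be estimated with polylogarithmic bandwidths under heavy tails.

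**Keywords:** change point, moving sum statistics, self-normalization, heavy tails, extreme value distribution

**AMS Subject Classification 2020:** 62G10; 62G20; 60G70

## 1 Introduction

Critical values for scan statistics are usually obtained by Gaussian approximation. For moving sums, the Gumbel limit of [Hušková and Slabý, 2001] was turned into a method for estimating multiple change points by [Kirch and Muhsal, 2014], published as [Eichinger and Kirch, 2018]. That work rests on strong invariance principles, as do the extensions in [Kirch and Klein, 2023] and [Kirch and Reckruehm, 2024]. For errors with $2+\nu$ moments, it requires a bandwidth $G\gg n^{2/(2+\nu)}\log n$. Powers of $n$ likewise appear in the detection conditions of [Cho and Kirch, 2022] for heavy tails, while the multiscale theory of [Köhne and Mies, 2025] assumes sub-Gaussian errors. With a fixed normalization such restrictions cannot be avoided, because single observations dominate short windows (see [Mikosch and Račkauskas, 2010] and Remark 2.2 below).

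However, [Kirch and Muhsal, 2014] also proposed to estimate the variance from the two halves of the current window. Their aim was to gain power, and under the null hypothesis they treat the estimator as a perturbation that has to be uniformly small. Here we study the studentized statistic as it stands and ask: *how large can the probability of a false alarm be if nothing at all is known about the error distribution?*

For $G\gg\log^2(n/G)$, it turns out that no distribution is asymptotically worse than the normal one. At bandwidths of order $\log^2(n/G)$ the nominal level is exceeded, and the worst case is the distribution with the smallest kurtosis. Both facts follow from one approximation of the null distribution that is uniform over all error distributions.

The idea that studentization can make a test conservative goes back to [Efron, 1969]. For symmetric variables, [Pinelis, 2012] obtained an asymptotically normal tail bound. The closest work to ours is [Walther, 2022] and [Walther and Perry, 2022], where this bound is applied to self-normalized contrasts of symmetric observations and combined with Bonferroni's inequality. That approach gives valid scans but no limit distribution. Self-normalization is also used for change point inference by [Fryzlewicz, 2024], and almost sure first-order results for studentized increments are due to [Csörgő et al., 1994]. For a single window, [Cao, 2007] and [Hu et al., 2012] give normal approximations with small relative error in ranges governed by third moments. Permutation calibration is exact for i.i.d. errors (see [Arias-Castro et al., 2018]), whereas our results concern the standard closed-form critical value.

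Section 2 contains the results on testing and Section 3 their consequences for estimation. All proofs are in Section 4. They combine the conditioning device of [Erdős and Rényi, 1959] with the double sum method of [Pickands, 1969]. The main difficulty is to control the fluctuations of the moving denominator without any assumption on the distribution.

## 2 MOSUM tests under arbitrary error distributions

### 2.1 Model and statistics

We observe
$$X_i=\mu+\sum_{j=1}^{q_n}d_j1\{i>k_j\}+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $0=k_0<k_1<\dots<k_{q_n+1}=n$. The number, sizes and locations of the changes may be random and are independent of the errors. Except in Section 2.3, the errors are i.i.d. with a distribution $F$ that may depend on $n$. The null hypothesis is $q_n=0$. Throughout, $G=G(n)\ge1$, $n/G\to\infty$ and $L=\log(n/G)$.

Intervals of indices are sets of integers. For a finite index set $I$, let $\bar X_I$ be the sample mean and $V_I^2=\sum_{i\in I}(X_i-\bar X_I)^2$. For $G\le k\le n-G$ put $W_k=(k-G,k+G]$, $V_k=V_{W_k}$ and
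$$\Delta_k=\sum_{i=k+1}^{k+G}X_i-\sum_{i=k-G+1}^{k}X_i,\qquad \hat\sigma_k^2=\frac{V^2_{(k-G,k]}+V^2_{(k,k+G]}}{2G},\qquad t_k=\frac{\Delta_k}{\sqrt{2G}\,\hat\sigma_k}.$$
Thus $t_k$ is the statistic of [Kirch and Muhsal, 2014] with their variance estimator (2.10). We set $0/0=0$ and $x/0=\pm\infty$ for $x\ne0$. Their test rejects if $\max_k|t_k|>D_n(\alpha)$, where
$$D_n(\alpha)=\frac{b_n+c_\alpha}{a_n},\qquad c_\alpha=-\log\log\frac1{\sqrt{1-\alpha}},$$
$$a_n=\sqrt{2L},\qquad b_n=2L+\tfrac12\log L+\log\tfrac32-\tfrac12\log\pi .$$

Since $V_k^2=2G\hat\sigma_k^2+\Delta_k^2/(2G)$, the statistic
$$S_k=\frac{\Delta_k}{V_k}=\frac{t_k}{\sqrt{1+t_k^2/(2G)}}\tag{2.2}$$
is an increasing function of $t_k$. In particular, $|S_k|$ and $|t_k|$ have the same maximizers.

### 2.2 Null asymptotics and worst-case size

For $i\in I$ let $\rho_i=(X_i-\bar X_I)/V_I$, with $\rho_i=0$ if $V_I=0$. Under the null hypothesis define
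$$\Theta_I(u)=e^{-u^2/2}\prod_{i\in I}\cosh(u\rho_i),\qquad \theta_n(F)=E_F\,\Theta_{(0,2G]}(a_n).$$
Because $\cosh z\le e^{z^2/2}$, we have $0<\theta_n(F)\le1$.

**Theorem 2.1.** *Under the null hypothesis, for every $K>0$,*
$$\sup_F\ \sup_{|x|\le K}\Big|P_F\Big(a_n\max_{G\le k\le n-G}|S_k|-b_n\le x\Big)-\exp\big(-2\theta_n(F)e^{-x}\big)\Big|\longrightarrow0,$$
*where $F$ ranges over all distributions on $\mathbb R$. In particular,*
$$\limsup_{n\to\infty}\ \sup_F P_F\big(\max_k|S_k|>D_n(\alpha)\big)\le\alpha .$$

No lower bound on the bandwidth is needed. The classical Gumbel law is shifted by $\log\theta_n(F)$, which is never positive. For the original statistic, the transformation (2.2) causes a second shift in the opposite direction.

**Theorem 2.2.** *Let the null hypothesis hold and let $L^2/G\to\kappa\in[0,\infty)$.*

*a) The worst-case size satisfies*
$$\sup_FP_F\big(\max_k|t_k|>D_n(\alpha)\big)\longrightarrow1-(1-\alpha)^{\exp(5\kappa/6)} .$$
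*The limit equals $\alpha$ if and only if $\kappa=0$.*

*b) For a fixed nondegenerate $F$ with finite kurtosis $\beta=E(\varepsilon_1-E\varepsilon_1)^4/(\operatorname{Var}\varepsilon_1)^2$, the size tends to*
$$1-(1-\alpha)^{\exp(\kappa(1-\beta/6))}.$$
*Hence symmetric two-point errors attain the limit in a).*

The next result determines when the level is asymptotically exact under finite variance.

**Theorem 2.3.** *Let the null hypothesis hold. Suppose that the errors have mean $0$ and variance $1$, and that their squares are uniformly integrable in $n$. Then the distribution function of $a_n\max_k|S_k|-b_n$ converges to $\exp(-2e^{-x})$ if and only if*
$$G\,E\min\big(1,\ L^2\varepsilon_1^4/G^2\big)\longrightarrow0.\tag{2.3}$$
*In this case the same limit holds with $t_k$ in place of $S_k$.*

If $\sup_nE|\varepsilon_1|^{2+\nu}<\infty$ for some $0<\nu\le2$, the inequality $\min(1,z^4)\le|z|^{2+\nu}$ shows that (2.3) holds whenever
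$$G\gg\log^{1+2/\nu}(n/G).$$
This replaces the condition $G\gg n^{2/(2+\nu)}\log n$.

**Remark 2.1.** Every shift allowed by Theorem 2.1 occurs. Let $G/L^2\to\infty$, and replace each of a sequence of standard normal errors by the value $G$ with probability $c/G$. Then $\Theta_{(0,2G]}(a_n)$ tends to $1$ on clean windows and to $0$ on the others, so $\theta_n\to e^{-2c}$. If $\max_i|\rho_i|$ is bounded away from zero in probability, as for Cauchy errors, then $\theta_n\to0$. In that case the theorem shows that the size tends to zero, but it does not provide a nondegenerate limit.

**Remark 2.2.** The variance estimator has to use both halves of the window. Let $F$ be fixed with mean $0$ and variance $1$, let $G\to\infty$, and suppose $nP(|\varepsilon_1|>4\sqrt{GL})\to\infty$. For large $n$, a window contains exactly one error of this size with probability at least $GP(|\varepsilon_1|>4\sqrt{GL})$. Given this, with probability tending to one, $|\Delta_k|/\sqrt{2G}\ge1.5a_n$ and the other half has sample variance below $2$. There are $\lfloor n/(2G)\rfloor$ independent windows. So the size tends to one if $\hat\sigma_k^2$ is replaced by the true variance, or by the smaller of the two one-sided estimators as in Remark 2.1 of [Kirch and Muhsal, 2014].

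### 2.3 Dependent errors

Since Theorem 2.1 is uniform in $F$, it can be applied to batch means without knowing their distribution. For a batch length $p$ and a gap length $g$, let $n'=\lfloor n/(p+g)\rfloor$ and
$$X_j'=\frac1p\sum_{i=1}^pX_{(j-1)(p+g)+i},\qquad j=1,\dots,n'.$$

**Corollary 2.4.** *Let the null hypothesis hold. Let the errors be strictly stationary and absolutely regular, with mixing coefficients satisfying $n'\beta(g)\to0$. Compute the statistics from $X_1',\dots,X'_{n'}$ with a bandwidth $G'=o(n')$. Then their joint law differs by $o(1)$ in total variation from that for i.i.d. observations distributed as $X_1'$. Consequently the approximation in Theorem 2.1, the upper bound in Theorem 2.2 a) and the criterion in Theorem 2.3 apply, with $(n',G')$ in place of $(n,G)$ and the law of $X_1'$ in place of $F$.*

Under geometric mixing one may take $p$ and $g$ of order $\log n$. This gives an asymptotically valid test with polylogarithmic windows and no moment assumption.

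## 3 MOSUM-based estimators under heavy tails

### 3.1 Consistency

We use the estimators of [Kirch and Muhsal, 2014], with the threshold applied to $|S_k|$. Fix $0<\eta<1/2$. Consider the maximal intervals $[v,w]$ on which $|S_k|>D_n(\alpha_n)$, and keep those with $w-v\ge\eta G$. Let $\hat q_n$ be their number and $\hat k_j$ a maximizer of $|t_k|$ on the $j$th of them.

**Theorem 3.1.** *Consider model (2.1) with arbitrary error distributions $F_n$.*

*a) For fixed $\alpha$, with probability at least $1-\alpha-o(1)$, every $k$ with $|S_k|>D_n(\alpha)$ is at distance less than $G$ from a change point.*

*b) Suppose that $G/L\to\infty$, $\alpha_n\to0$, $c_{\alpha_n}=O(L)$, $P(\min_{0\le j\le q_n}(k_{j+1}-k_j)>2G)\to1$ and*
$$\max_{1\le j\le q_n}\ \frac{L}{G^2d_j^2}\sum_{|i-k_j|\le2G}\varepsilon_i^2\ \xrightarrow{P}\ 0.\tag{3.1}$$
*Then $P\big(\hat q_n=q_n,\ \max_j|\hat k_j-k_j|<G\big)\to1$.*

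*c) If $\sup_nE|\varepsilon_1|^\gamma<\infty$ for some $0<\gamma\le2$, then (3.1) follows from*
$$L^{\gamma/2}G^{1-\gamma}\sum_{j=1}^{q_n}|d_j|^{-\gamma}\ \xrightarrow{P}\ 0 .$$

**Remark 3.1.** Consider finitely many bounded changes. Under finite variance, the condition in c) reads $G\min_jd_j^2/\log(n/G)\to\infty$. This matches the order of the detection boundary for normal errors (see [Cho and Kirch, 2022], Proposition 2.2). For changes of fixed size, any moment of order $\gamma>1$ permits a polylogarithmic bandwidth. The condition depends polynomially on $q_n$, and we do not claim optimality when $q_n\to\infty$.

### 3.2 Localization

Two moments also suffice for the usual localization rate.

**Theorem 3.2.** *In addition to the assumptions of Theorem 3.1 b), let $F$ be fixed with mean $0$ and variance $\sigma^2\in(0,\infty)$. Then for each $j$, on the event $\{j\le q_n=\hat q_n\}$,*
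$$|\hat k_j-k_j|=O_P\big(1+\sigma^2/d_j^2\big).$$

## 4 Proofs

### 4.1 Proofs of Section 2

For Theorem 2.1 it suffices to consider an arbitrary sequence $F_n$ and a bounded sequence $x_n$, and we may pass to subsequences. We extend the i.i.d. observations to all integer indices. The letters $c,C$ denote positive constants, and inequalities are asserted for large $n$. Put
$$u=\frac{b_n+x_n}{a_n},\qquad \Psi=\frac{e^{-u^2/2}}{\sqrt{2\pi}\,u}.$$
Direct calculation gives $u/a_n\to1$ and
$$\frac nG\,u^2\Psi=\frac23e^{-x_n}+o(1).\tag{4.1}$$

Let $\psi(z)=z^2/2-\log\cosh z$. Then $\psi(z)\asymp\min(z^2,z^4)$, $\psi(z)\sim z^4/12$ as $z\to0$, and
$$0\le z\psi'(z)\le C\psi(z),\qquad z^2\tanh^2z\le C\psi(z),\qquad|\psi'(z)|\le C\psi(z)^{3/4}.\tag{4.2}$$
If $V_I>0$, then $-\log\Theta_I(u)=\sum_{i\in I}\psi(u\rho_i)$. By (4.2), replacing $a_n$ by $u$ multiplies $\log\Theta_I$ by $1+o(1)$, uniformly in the data. We may therefore work with $\Theta_I=\Theta_I(u)$ and $\theta=E\Theta_{W_0}=\theta_n(F_n)+o(1)$.

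Concavity of $z\mapsto\log\cosh\sqrt z$ gives, for every $u>0$,
$$\Theta_I(u)\le\exp\big(-|I|\,\psi(u/\sqrt{|I|})\big).\tag{4.3}$$
For each $\epsilon>0$ we also have
$$\sum_{i:\,u|\rho_i|>\epsilon}\rho_i^2\le C_\epsilon u^{-2}\log(1/\Theta_I).\tag{4.4}$$
Suppose $V_I>0$ and $I'$ is obtained from $I$ by deleting $j\le|I|/2$ indices. Then $1-V_{I'}^2/V_I^2=\sum_{I\setminus I'}\rho_i^2+(\sum_{I\setminus I'}\rho_i)^2/|I'|$. By Cauchy–Schwarz and (4.4),
$$1-V_{I'}^2/V_I^2\le2u^{-2}\big(\epsilon^2j+C_\epsilon\log(1/\Theta_I)\big).\tag{4.5}$$

The first lemma treats a single window, conditionally on its order statistics.

**Lemma 4.1.** *Let $M$ be even. Let $\rho\in\mathbb R^M$ be zero or satisfy $\sum\rho_i=0$ and $\sum\rho_i^2=1$, and put $\Theta=e^{-u^2/2}\prod\cosh(u\rho_i)$. Let $\zeta$ be uniformly distributed on the vectors in $\{-1,1\}^M$ with sum zero, and let $R=\sum\zeta_i\rho_i$.*

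*a) $P(R>u)\le(M+1)\Theta e^{-u^2/2}$.*

*If $M/u^2\to\infty$, then the following hold uniformly in $\rho$.*

*b) $P(R>u-y/u)\le C\Psi e^y\Theta^{1/2}$ for all $y\in\mathbb R$.*

*c) $P(R>u-y/u)=\Psi e^y(\Theta+o(1))$, uniformly for bounded $y$.*

**Proof.** Put $z_i=u\rho_i$, $N=\sum\zeta_i$ and $p_0=2^{-M}\binom M{M/2}$. Then $p_0\ge1/(M+1)$ and $p_0\sim\sqrt{2/(\pi M)}$. Let $Q$ be the law under which the signs are independent with means $\tanh z_i$. A change of measure gives
$$P(R>u-y/u)=\Psi\,\Theta\int_{w>-y}e^{-w}\,\Lambda(dw),\qquad \Lambda(dw)=\frac{\sqrt{2\pi}\,u}{p_0}\,Q\big(u(R-u)\in dw,\ N=0\big).\tag{4.6}$$
This proves a). Since $N$ is even,
$$f(s):=\frac{E_Q[e^{\mathrm is(R-u)};N=0]}{p_0}=\frac1{\pi p_0}\int_{-\pi/2}^{\pi/2}E_Qe^{\mathrm is(R-u)+\mathrm i\vartheta N}\,d\vartheta.\tag{4.7}$$
The squared modulus of the integrand is $\prod_i\big(1-\sin^2(s\rho_i+\vartheta)/\cosh^2z_i\big)$.

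Fix $A\ge1$, let $|s|\le Au$, and put $I_0=\{i:|z_i|\le1/(2A)\}$. For $i\in I_0$ we have $|s\rho_i+\vartheta|\le(\pi+1)/2$, so the $i$th factor is at most $\exp(-c(s\rho_i+\vartheta)^2)$. At most $4A^2u^2=o(M)$ indices lie outside $I_0$. If $\Theta\ge u^{-2}$, then (4.4) also gives $\sum_{i\notin I_0}\rho_i^2\to0$, and hence
$$\sum_{i\in I_0}(s\rho_i+\vartheta)^2\ge s^2+M\vartheta^2-2\sum_{i\notin I_0}(s^2\rho_i^2+\vartheta^2)\ge\tfrac12(s^2+M\vartheta^2).$$
The integrand in (4.7) is then bounded by $e^{-c(s^2+M\vartheta^2)}$, and
$$|f(s)|\le Ce^{-cs^2}\qquad(|s|\le Au).\tag{4.8}$$
For $s=0$ this argument needs no condition on $\Theta$. Thus $\Lambda(\mathbb R)\le Cu$ always, which proves b) when $\Theta<u^{-2}$.

Now let $\Theta\ge u^{-2}$. If $g(w)=\int\hat g(t)e^{\mathrm itw}dt$ with $\hat g$ continuous and supported in $[-A,A]$, then
$$\int g\,d\Lambda=\sqrt{2\pi}\int\hat g(s/u)f(s)\,ds.\tag{4.9}$$
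Apply this to translates of the Fejér kernel $g_0(w)=(\sin(w/2)/(w/2))^2$. By (4.8), every unit interval has $\Lambda$-measure at most $C$. Together with (4.6), this completes the proof of b).

In view of b), it suffices to prove c) along sequences on which $\Theta$ is bounded away from zero and $y$ converges. Then $\sum\psi(z_i)=O(1)$ and $\max|\rho_i|=O(1/u)$. By (4.2) and Hölder's inequality,
$$E_QR-u=-u^{-1}\sum z_i\psi'(z_i)=O(1/u),\qquad E_QN=-\sum\psi'(z_i)=O(M^{1/4}),$$
$$\operatorname{Var}_QR=1-O(u^{-2}),\qquad\operatorname{Var}_QN=M-O(u^2),\qquad|\operatorname{Cov}_Q(R,N)|\le u .$$
So $(R-u,N/\sqrt M)$ is asymptotically standard bivariate normal under $Q$. Dominated convergence in (4.7) gives $f(s)\to e^{-s^2/2}$.

By (4.8) and (4.9), $\int g\,d\Lambda\to2\pi\hat g(0)=\int g\,dw$ for $g(w)=e^{\mathrm i\tau w}g_0(w/b)$, for all $\tau\in\mathbb R$ and $b>0$. By Lévy's continuity theorem, $g_0(w/b)\Lambda(dw)$ converges weakly to $g_0(w/b)\,dw$. Hence $\Lambda$ converges vaguely to Lebesgue measure. The bound on unit intervals allows us to pass to the limit in (4.6). ∎

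For Lemmas 4.2–4.5 we assume
$$\ell:=\lfloor G/u^2\rfloor\to\infty .$$
We call an index set $I$ *full* if $G\le|I|\le2G$, and an event *negligible* if its probability is $O(e^{-u^2})$. Neither $S_k$ nor $\Theta_I$ changes under increasing affine transformations of the data.

**Lemma 4.2.** *Along a subsequence and after such a transformation, there are sets $\mathcal L=\mathcal L_n\subset\mathbb R$ of "large" values for which $Y_i=X_i1\{X_i\notin\mathcal L\}$ has the following properties.*

*(i) $|Y_1|\le1$ and $\ell\,(EY_1^2+P(X_1\in\mathcal L))\le C$.*

*(ii) For each full $I$, outside a negligible event, $Gz^2\le C\sum_{i\in I}(X_i-z)^2$ for all $z\in\mathbb R$, and $V_I\ge cu$ unless $Y_1\equiv0$.*

*(iii) One of the following two cases holds:*

- *(A) $\Theta_I\to0$ in probability for every sequence of full sets.*
- *(B) $EY_1=0$, $EY_1^2=u^2/(2G)$, $\|Y_1\|_\infty\to0$ and $\ell P(X_1\in\mathcal L)\to0$.*

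We write $J_I$ for the number of large observations with index in $I$, and $\tilde V_I^2$ for the sum of squares of the remaining ones about their own mean.

**Proof.** Translate so that $0$ is a median. If $\ell P(X_1\ne0)\le10$, put $\mathcal L=\mathbb R\setminus\{0\}$ and $\varphi(x)=1\{x\neq0\}$. Otherwise put $\varphi(x)=\min(1,x^2)$, rescale so that $\ell E\varphi(X_1)=10$, and let $\mathcal L=\{|x|>1\}$. In both situations (i) holds.

By Hoeffding's inequality, outside a negligible event at least a quarter of the observations in $I$ are nonnegative and at least a quarter are nonpositive. Then $|I|z^2\le4\sum_I(X_i-z)^2$ for all $z$. Taking $z=\bar X_I$ gives $\sum_IX_i^2\le5V_I^2$. By Chernoff's bounds, outside a negligible event $\sum_I\varphi(X_i)\le41u^2$. In the second situation we likewise have $\sum_I\varphi(X_i)\ge5u^2$, so that $V_I\ge u$. This proves (ii).

Suppose (A) fails. Along a subsequence there are full sets $I$ and $\delta>0$ such that, with probability at least $\delta$, the preceding bounds hold and $\Theta_I\ge\delta$. On this event $V_I>0$ and $J_I\le41u^2$. Hence (4.5) with $\epsilon=0.1$ gives $\tilde V_I^2\ge0.17V_I^2$. This rules out the first situation, where $\tilde V_I=0$.

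In the second situation $\tilde V_I^2\le41u^2$, so $V_I\le16u$ and $|\bar X_I|\le32u/\sqrt G\to0$. For fixed $\epsilon>0$, every observation with $|X_i|>\epsilon$ then has $u|\rho_i|\ge\epsilon/32$. Since $\Theta_I\ge\delta$, the number of such observations is bounded. A binomial variable that stays bounded with probability at least $\delta$ has bounded mean. Therefore $GP(|X_1|>\epsilon)=O(1)$, and $\ell P(|X_1|>\epsilon)\to0$.

Choose $\epsilon_n\to0$ with $\ell P(|X_1|>\epsilon_n)\to0$, and redefine $\mathcal L=\{|x|>\epsilon_n\}$. Then $\ell EY_1^2\to10$, and $(EY_1)^2\le EY_1^2/2$ because $0$ is a median. Shift the data and $\mathcal L$ by subtracting $\mu_0=E(X_1\mid X_1\notin\mathcal L)$. The new $Y_1$ is centered and $\ell EY_1^2\in[4,11]$. Rescaling by a factor bounded away from $0$ and $\infty$ gives (B) and (i). Property (ii) is preserved, since $G\mu_0^2\le Cu^2\le CV_I^2$ on the event considered there. ∎

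We record three consequences of (B). First, for coefficients $c_i$ bounded by a fixed constant,
$$\log E\exp\Big(\sum c_iY_i\Big)\le\big(\tfrac12+o(1)\big)\operatorname{Var}\Big(\sum c_iY_i\Big).\tag{4.10}$$
Next, put $\lambda_I=|I|u^2/G$. For fixed $t,\gamma,A>0$ and uniformly in $|I|\ge\ell$,
$$Ee^{tJ_I}=e^{o(\lambda_I)},\tag{4.11}$$
$$P\big(J_I>\gamma\lambda_I\ \text{ or }\ |\tilde V_I^2-\lambda_I/2|>\gamma\lambda_I\big)\le e^{-A\lambda_I}.\tag{4.12}$$
Formula (4.11) follows from $\ell P(X_1\in\mathcal L)\to0$, and it gives the part of (4.12) concerning $J_I$. For the other part write $\tilde V_I^2=\sum_IY_i^2-(\sum_IY_i)^2/(|I|-J_I)$. By Bernstein's inequality, the first term deviates from $\lambda_I/2$ by more than $\gamma\lambda_I/2$ with probability at most $2\exp(-c\lambda_I/\|Y_1\|_\infty^2)$. If $J_I\le|I|/2$ and the second term exceeds $\gamma\lambda_I/2$, then $|\sum_IY_i|\ge\lambda_I\sqrt{\gamma\ell}/2$. By (4.10) this has probability at most $2\exp(\lambda_I-\lambda_I\sqrt{\gamma\ell}/2)$.

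We now compare neighboring windows. Let $m=r\ell\le G/10$ with $r\in\mathbb N$. Define the *core* and the three *edges* by
$$I=(m-G,0]\cup(m,G],\qquad(-G,m-G],\quad(0,m],\quad(G,G+m].$$
The core is full. For $0\le k\le m$, the window $W_k$ consists of the core, the middle edge and $m$ further edge indices, and
$$\Delta_k=V_IR+Z_k^X,\qquad Z_k^X=\sum_{j=1}^m(X_j-X_{j-G})+\sum_{j=1}^k(X_{j-G}-2X_j+X_{j+G}).$$
Here $R$ is the sum of the residuals $\rho_i$ of the core over its right half minus the sum over its left half.

Let $\mathcal F$ be generated by the edge observations and the order statistics of the core. All $V_k$ with $0\le k\le m$ are $\mathcal F$-measurable. Given $\mathcal F$, the variable $R$ is distributed as in Lemma 4.1 with $\Theta=\Theta_I$.

Let $Z_k$ be $Z_k^X$ computed from the $Y_i$, and let $J$ be the number of large edge observations. The summands of $Z_k$ are centered. So for fixed $r$, property (i) and Doob's inequality show that $J$ and $\max_k|Z_k|$ have bounded exponential moments of every order.

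The next lemma bounds the influence of the large edge observations by their number, whatever their size.

**Lemma 4.3.** *Suppose that the inequalities in Lemma 4.2 (ii) hold for the core and that $3J<u^2$. If $S_k>u$ for some $0\le k\le m$, then*
$$V_IR+Z_k>(u-3J/u)\big(V_I^2+\tilde V_{(0,m]}^2\big)^{1/2}.\tag{4.13}$$

**Proof.** Taking $z=\bar X_{W_k}$ in (ii) gives $|\bar X_{W_k}|\le CV_k/\sqrt G\le V_k/u$. Let $w^2=V_I^2+\tilde V^2_{(0,m]}$, and let $b^2$ be the sum of $(X_i-\bar X_{W_k})^2$ over the large edge observations in $W_k$. Then $V_k^2\ge w^2+b^2$ and
$$uV_k<\Delta_k\le V_IR+Z_k+\sqrt J\,b+JV_k/u.\tag{4.14}$$
By Cauchy–Schwarz,
$$V_IR+Z_k>(u-J/u)\sqrt{w^2+b^2}-\sqrt J\,b\ge w\sqrt{(u-J/u)^2-J}\ge w\sqrt{u^2-3J}\ge w(u-3J/u).\qquad∎$$

For a standard Brownian motion $B$, put $H(r)=E\exp\max_{0\le t\le r}(\sqrt3B(t)-3t/2)$. It is classical that $T^{-1}E\exp\max_{0\le t\le T}(\sqrt2B(t)-t)\to1$ as $T\to\infty$; this is the value of the constant of [Pickands, 1969] for Brownian motion. Hence
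$$H(r)/r\to3/2\qquad(r\to\infty).\tag{4.15}$$

**Lemma 4.4.** *For fixed $r$ and $s\in\{-1,1\}$,*
$$P\Big(\max_{0\le k\le r\ell}sS_k>u\Big)=\Psi\big(\theta H(r)+o(1)\big).$$

**Proof.** We may take $s=1$, since the argument applies equally to $-X_i$. Let $\mathcal G\in\mathcal F$ be the event in the first sentence of Lemma 4.3. Its complement is negligible.

On $\mathcal G$ an exceedance forces $V_I>0$, by (ii) or, if $Y_1\equiv0$, by (4.13). It then implies $R>u-y^*/u$, where $y^*=3J+C\max_k|Z_k|$ is independent of the core. Lemma 4.1 b) gives
$$\Pi:=\Psi^{-1}1_{\mathcal G}\,P\big(\max_kS_k>u\mid\mathcal F\big)\le C\,\Theta_I^{1/2}e^{y^*}.\tag{4.16}$$
In case (A), both $E\Pi$ and $\theta$ tend to zero, and the assertion follows.

Assume (B). If $V_I>0$, an exceedance is exactly the event $R>u-y/u$, where
$$y=\max_{0\le k\le m}\big\{uZ_k^X/V_I-u^2(V_k/V_I-1)\big\}.$$
Fix $\delta>0$ and work on $\{\Theta_I\ge\delta\}$. By (4.12), $J_I=o_P(u^2)$ and $\tilde V_I/u=1+o_P(1)$. So (4.5) gives $V_I/u=1+o_P(1)$. By (ii) we have $\sum_IX_i^2\le CV_I^2$, and therefore
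$$|I|\,|\bar X_I|\le\Big|\sum_IY_i\Big|+\Big(J_I\sum_IX_i^2\Big)^{1/2}=o_P(u^2).$$
In particular $m\bar X_I^2=o_P(1)$.

With probability tending to one, $J=0$ and so $Z_k^X=Z_k$. By Kolmogorov's inequality, $\sum_{W_k\setminus I}Y_i^2=r+o_P(1)$ uniformly in $k$. Moreover, $V_k^2-V_I^2$ lies between $1-m/G$ and $1$ times $\sum_{W_k\setminus I}(X_i-\bar X_I)^2$. Hence $V_k^2-V_I^2=r+o_P(1)$ uniformly in $k$, and
$$y=\max_kZ_k-r/2+o_P(1).$$

Apply Lemma 4.1 c). The bound (4.16) provides uniform integrability and shows that $\{\Theta_I<\delta\}$ contributes $O(\delta^{1/2})$. Letting $\delta\to0$ and using the independence of core and edges, we obtain
$$E\Pi=E\Theta_I\cdot E\exp\big(\max_kZ_k-r/2\big)+o(1).\tag{4.17}$$

By the functional central limit theorem for triangular arrays, $Z_{\lfloor t\ell\rfloor}-r/2$ converges weakly on $[0,r]$ to
$$\xi(t)=2^{-1/2}\big\{(B_2-B_1)(r)+(B_1-2B_2+B_3)(t)\big\}-r/2,$$
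with independent standard Brownian motions $B_1,B_2,B_3$. Under the probability measure $e^{\xi(0)}dP$, the process $\xi(t)-\xi(0)$ is a Brownian motion with variance parameter $3$ and drift $-3/2$. So the last expectation in (4.17) tends to $H(r)$.

It remains to identify $E\Theta_I$. The same argument with only $k=0$ gives $P(S_0>u)=\Psi(E\Theta_I+o(1))$. Lemma 4.1 c), applied to the whole window $W_0$, gives $P(S_0>u)=\Psi(\theta+o(1))$. Thus $E\Theta_I=\theta+o(1)$. ∎

For $s\in\{-1,1\}$ let $A_j^s=\{\max_{(j-1)\ell\le k\le j\ell}sS_k>u\}$.

**Lemma 4.5.** *In case (B), uniformly in $r\ge1$ and $s,s'\in\{-1,1\}$,*
$$P(A_1^s\cap A_r^{s'})\le C\Psi e^{-cr}1\{s=s'\}+Ce^{-0.51u^2}.$$

**Proof.** *Step 1: $s\ne s'$ or $r\ell>G/10$.* Let $\tilde\Delta_k$ be $\Delta_k$ computed from the $Y_i$, and let $\gamma=0.005$. Use the decomposition above with $m=\ell$. Outside a negligible event, the following all hold:

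- the inequalities in (ii) for the core;
- at most $\gamma^2u^2$ observations in $(-G,G+\ell]$ are large;
- $V_k\ge\tilde V_I\ge(1-\gamma)u$ for $0\le k\le\ell$;
- $\max_{k\le\ell}|\tilde\Delta_k-\tilde\Delta_0|=\max_{k\le \ell}|Z_k-Z_0|\le\gamma u^2$.

As in (4.14), $|\Delta_k-\tilde\Delta_k|\le(\gamma+\gamma^2)uV_k$. Therefore $A_1^s$ implies $s\tilde\Delta_0>(1-4\gamma)u^2$. By stationarity, outside another negligible event, $A_r^{s'}$ implies $s'\tilde\Delta_h>(1-4\gamma)u^2$, where $h=(r-1)\ell$.

Both variables have variance $u^2$. The correlation of $\tilde\Delta_0$ and $\tilde\Delta_h$ equals $1-3h/(2G)$ for $h\le G$ and lies in $[-1/2,0]$ for $h\ge G$. Since $s\ne s'$ or $h\ge G/11$, we get $\operatorname{Var}(s\tilde\Delta_0+s'\tilde\Delta_h)\le3.73u^2$. By (4.10) and Markov's inequality for $\exp((s\tilde\Delta_0+s'\tilde\Delta_h)/2)$, the probability of both inequalities is at most
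$$\exp\big(-(0.98-3.73/8-o(1))u^2\big)\le e^{-0.51u^2}.$$

*Step 2: $s=s'$ and $m=r\ell\le G/10$.* Take $s=1$ and put $\lambda=mu^2/G$, so that $r/2\le\lambda\le u^2/10$. By (4.11) and (4.12), outside a negligible event the hypotheses of Lemma 4.3 hold and
$$J_I\le u^2,\qquad0.8u^2\le\tilde V_I^2\le1.1u^2.\tag{4.18}$$
Put $\omega=u/V_I\le1.12$ and
$$\chi=\frac{Z_0+Z_m}2=\frac12\sum_{j=1}^m(Y_{j+G}-Y_{j-G}),\qquad v=0.48\lambda\,1\{\tilde V^2_{(0,m]}\ge0.48\lambda\},$$
$$\Omega=\max_{0\le k\le\ell}|Z_k-Z_0|+\max_{m-\ell\le k\le m}|Z_k-Z_m| .$$
Then $\operatorname{Var}\chi=\lambda/4$, and the exponential moments of $\Omega$ are bounded uniformly in $r$.

On $A_1^1\cap A_r^1$, averaging (4.13) over the two exceedances gives
$$V_IR+\chi+\Omega>(u-3J/u)(V_I^2+v)^{1/2}.$$
We have $v/V_I^2\le0.06$, and $1+z/2.03\le\sqrt{1+z}\le1.03$ for $0\le z\le0.06$. It follows that $R>u-y/u$, where
$$y=\omega\chi-0.23\,\omega^2\lambda+\Xi,\qquad\Xi=4J+2\Omega+\lambda1\{v=0\}.$$
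The variables $\chi$ and $\Xi$ are independent of the core. By (4.11), (4.12) and Hölder's inequality, $Ee^{3\Xi}\le Ce^{o(\lambda)}$. Hölder's inequality with exponents $3/2$ and $3$, together with (4.10), now gives
$$E(e^y\mid X_i,\ i\in I)\le C\exp\big((\tfrac3{16}-0.23)\,\omega^2\lambda+o(\lambda)\big).$$
By Lemma 4.1 b), up to a negligible term,
$$P(A_1^1\cap A_r^1)\le C\Psi\,e^{o(\lambda)}\,E\big[\Theta_I^{1/2}e^{-0.04\omega^2\lambda};\ (4.18)\text{ holds}\big].$$
If $\omega\ge1/2$, the integrand is at most $e^{-0.01\lambda}$. If $\omega<1/2$, then $\tilde V_I^2/V_I^2\le0.275$, and (4.5) with $\epsilon=1/2$ gives $\Theta_I\le e^{-cu^2}\le e^{-c\lambda}$. In both cases the required bound follows. ∎

**Proof of Theorem 2.1.** We must show that $P(\max_k|S_k|\le u)=\exp(-2\theta e^{-x_n})+o(1)$. Along a subsequence, $G/u^2$ is bounded or tends to infinity.

If it is bounded, (4.3) gives $\Theta_{W_0}\le e^{-cu^2}$, so $\theta\to0$. By (4.1), $n\le CGe^{u^2/2}$. Lemma 4.1 a) then yields
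$$P\big(\max_k|S_k|>u\big)\le2n(2G+1)e^{-u^2/2-cu^2}\to0 .$$

Now let $\ell\to\infty$. By (4.1), $n\Psi/\ell=\frac23e^{-x_n}+o(1)$. In case (A) we have $\theta\to0$, and Lemma 4.4 with a union bound gives $P(\max_k|S_k|>u)\to0$.

Consider case (B), and let $A_j=A_j^1\cup A_j^{-1}$. Then $P(A_j)\le C\Psi$, and families of these events are independent if their indices are at least $3u^2$ apart. Put $N_1=\lfloor u^2\sqrt{n/G}\rfloor$, so that $N_1\Psi\to0$, and let $p_n=P(A_1\cup\dots\cup A_{N_1})$.

For fixed $r$ let $U_j=\bigcup_{(j-1)r<i\le jr}A_i$. Lemmas 4.4 and 4.5 give $P(U_1)=2\Psi(\theta H(r)+o(1))$ and
$$\sum_{j=2}^{N_1}P(U_1\cap U_j)\le C\Psi\sum_{h\ge1}he^{-ch}+Cru^2e^{-0.51u^2}+Cr^2N_1\Psi^2=\Psi(C_0+o(1)),$$
where $C_0$ does not depend on $r$. By Bonferroni's inequalities,
$$\Big|\frac{p_n}{N_1\Psi}-\frac{2\theta H(r)}r\Big|\le\frac{C_0}r+o(1).$$
Letting $r\to\infty$ and using (4.15), we obtain $p_n=N_1\Psi(3\theta+o(1))$.

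Divide $[G,n-G]$ into groups of $N_1$ blocks of length $\ell$, separated by $\lceil3u^2\rceil$ blocks. There are $(1+o(1))n/(\ell N_1)$ groups, and their exceedance events are independent. The remaining $o(n/\ell)$ blocks contain an exceedance with probability $o(1)$. Hence
$$P\big(\max_k|S_k|\le u\big)=\exp(-3\theta n\Psi/\ell)+o(1)=\exp(-2\theta e^{-x_n})+o(1).$$
The last assertion of the theorem follows from $\theta_n\le1$ and $\exp(-2e^{-c_\alpha})=1-\alpha$. ∎

**Proof of Theorem 2.2.** Write $D=D_n(\alpha)$. By (2.2), $|t_k|>D$ is equivalent to $|S_k|>u$ with $u=D(1+D^2/(2G))^{-1/2}$. Since $D\sim a_n$ and $a_n^4/(4G)\to\kappa$, we have $a_nu-b_n\to c_\alpha-\kappa$. By Theorem 2.1, uniformly in $F$,
$$P_F\big(\max_k|t_k|>D\big)=1-(1-\alpha)^{e^\kappa\theta_n(F)}+o(1).\tag{4.19}$$
By (4.3), $\sup_F\theta_n(F)\le\exp(-2G\psi(a_n/\sqrt{2G}))\to e^{-\kappa/6}$. This is the upper bound in a).

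For fixed $F$ with kurtosis $\beta$, the residuals of a window satisfy $2G\sum\rho_i^4\to\beta$ and $G\max\rho_i^4\to0$ in probability. Hence $\sum\psi(a_n\rho_i)\to\beta\kappa/6$ in probability, and $\theta_n(F)\to e^{-\beta\kappa/6}$. This proves b). Taking $\beta=1$ completes a). ∎

**Proof of Theorem 2.3.** By Theorem 2.1, the Gumbel limit holds if and only if $\theta_n\to1$. By (4.3), this requires $L^2/G\to0$. Condition (2.3) also requires $L^2/G\to0$, because uniform integrability gives $P(|\varepsilon_1|\ge1/2)\ge c$. We may therefore assume $L^2/G\to0$, and in particular $G\to\infty$.

For a window, $\bar\varepsilon\to0$ and $V^2/(2G)\to1$ in probability. Since $\psi(z)\asymp\min(z^2,z^4)$, we have $\theta_n\to1$ if and only if $L^2\sum\rho_i^4\to0$ in probability. The empirical fourth moment is at least $1-o_P(1)$, so Minkowski's inequality gives $\sum(\varepsilon_i-\bar\varepsilon)^4/\sum\varepsilon_i^4\to1$ in probability. Thus $\theta_n\to1$ if and only if
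$$\sum_{i=1}^{2G}L^2\varepsilon_i^4/G^2\xrightarrow{P}0 .$$
Taking Laplace transforms and using $1-e^{-z}\asymp\min(1,z)$ shows that this is equivalent to (2.3). The statement for $t_k$ follows from (4.19) with $\kappa=0$. ∎

**Proof of Corollary 2.4.** By the definition of $\beta(g)$, making $X'_j$ independent of $(X_1',\dots,X'_{j-1})$ changes their joint law by at most $\beta(g)$ in total variation. Induction on $j$ gives the bound $n'\beta(g)$ for the whole vector. This is the usual blocking argument; see [Yu, 1994]. ∎

### 4.2 Proofs of Section 3

An argument $(\varepsilon)$ indicates that a statistic is computed from the errors.

**Proof of Theorem 3.1.** If $|k-k_j|\ge G$ for all $1\le j\le q_n$, then $S_k=S_k(\varepsilon)$. So a) follows from Theorem 2.1.

For b), put $D=D_n(\alpha_n)=O(\sqrt L)$. Since $\alpha_n\to0$, Theorem 2.1 shows that, with probability tending to one, $|\Delta_k(\varepsilon)|\le DV_k(\varepsilon)$ for all $k$. We work on this event and assume that all spacings exceed $2G$. There are then no exceedances at distance at least $G$ from the changes.

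Let $|k-k_j|\le(1-\eta)G$. Since $V_k$ is a seminorm of the data,
$$|\Delta_k|\ge\eta G|d_j|-DV_k(\varepsilon),\qquad V_k\le|d_j|\sqrt{G/2}+V_k(\varepsilon).$$
By $G/L\to\infty$ and (3.1), uniformly in these $j$ and $k$,
$$|\Delta_k|-DV_k\ge G|d_j|\Big(\eta-\frac D{\sqrt{2G}}-\frac{2DV_k(\varepsilon)}{G|d_j|}\Big)=G|d_j|(\eta-o_P(1)).$$
So with probability tending to one, each change produces an interval of exceedances that contains $\{k:|k-k_j|\le(1-\eta)G\}$ and lies in $\{k:|k-k_j|<G\}$. These intervals are distinct and are all kept. Any other interval lies on one side of some $k_j$, at distances strictly between $(1-\eta)G$ and $G$, and is discarded. This proves b).

For c), use $(\sum\varepsilon_i^2)^{\gamma/2}\le\sum|\varepsilon_i|^\gamma$, a union bound over $j$, and Markov's inequality conditionally on the changes. ∎

**Proof of Theorem 3.2.** We condition on the changes and may assume that all spacings exceed $2G$. After rescaling and relabeling, let $\sigma=1$, $k_j=0$ and $d=d_j>0$. Put $\delta=\min(1,d)$ and $h_0=\lceil K/\delta^2\rceil$. By the preceding proof, it suffices to show that $|t_h|<t_0$ for all $h_0\le|h|<G$, with probability close to one for large $K$. We may assume $h_0<G$.

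Consider the following event. For each of the three cut points $-G,0,G$ and each $h_0\le h\le G$, the $h$ errors immediately to either side have a sum of modulus at most $0.01\delta h$ and a sum of squares within $0.01h$ of $h$. By the Hájek–Rényi inequality and the strong law of large numbers, its probability tends to one as $K\to\infty$, uniformly in $d$ and $n$.

On this event, for $h_0\le h<G$,
$$|\Delta_0-dG|\le0.02dG,\qquad|\Delta_h-\Delta_0+dh|\le0.04dh .$$
At $k=0$, the centered sum of squares of the errors in each half-window lies in $[0.98G,1.01G]$. Shifting a half-window by $h$ changes this sum by at most $0.03h$.

If $h\le G/2$, the mean change adds to the sum of squares of the left half the amount
$$d^2h(1-h/G)+2d\Big(\sum_{i=1}^h\varepsilon_i-h\,\bar\varepsilon_{(h-G,h]}\Big)\ge d^2h(0.5-0.08)>0 .$$
Therefore $0<\Delta_h/\Delta_0\le1-0.9h/G$ and $\hat\sigma_h^2/\hat\sigma_0^2\ge1-0.04h/G$. This gives $|t_h|<t_0$.

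If $h>G/2$, then $|\Delta_h|\le0.56\Delta_0$, while the right half alone gives $\hat\sigma_h^2\ge0.47\hat\sigma_0^2$. Again $|t_h|<t_0$. Negative $h$ are treated by reversing time and sign. ∎
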